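# On the Simultaneous $\ell_p$ Stability of Hierarchical Clustering: A Sharp Trade-off Between Magnitude and Extent

Claude

*Autonomous unpublished manuscript*

## Abstract

Single linkage never amplifies the largest entry of a perturbation, yet Mazumder, Roy and Rathore showed that it can spread one edited distance over $\Theta(n^2)$ output entries. We determine how far a different clustering method can improve this balance. Let $L_p$ denote the $\ell_p$ Lipschitz constant of a map that sends dissimilarities on $n$ points to ultrametrics and fixes every ultrametric. Single linkage has $L_p=\lfloor n^2/4\rfloor^{1/p}$.

We prove that every such map has an exponent $\alpha\in[0,1]$ with $L_p=\Omega(n^{|1/p-\alpha|})$ for all $1\le p\le\infty$. Conversely, for every $\alpha$ we construct one deterministic, polynomial-time method that meets this bound in all norms at once. The loss is a constant factor for each fixed $1/p\ne\alpha$, and is never more than $O(\log^5 n)$. In particular, the best Lipschitz constant achievable simultaneously in $\ell_1$ and $\ell_\infty$ is $\Theta(\sqrt n)$. For the metrics $\|\cdot\|_p^p$ with $0<p<1$, which interpolate between Hamming distance and $\ell_1$, the optimal constant is $n^{2-2p}$ up to logarithmic factors.

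## 1 Introduction

A dendrogram with merge heights is the same object as an ultrametric. A hierarchical clustering method is therefore a map from dissimilarities to ultrametrics, and a minimal requirement is that it return its input whenever the input is already an ultrametric. The standard example is single linkage, which returns the subdominant ultrametric. It is non-expansive in the sup norm and in the Gromov–Hausdorff distance [Carlsson and Mémoli, 2010; Chowdhury et al., 2016].

Mazumder, Roy and Rathore [2026] pointed out that these guarantees limit the *magnitude* of a change but not its *extent*. They bounded the number of entries affected by sparse edits in terms of cuts of the minimum spanning tree. They also gave an instance on which one edit changes $\Theta(n^2)$ entries.

### 1.1 Gaps in Earlier Theory and Motivation

Their example shows that the worst-case analysis of single linkage cannot be improved. It leaves open whether another method controls magnitude and extent together, and at what cost.

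The Lipschitz constants $L_p$ make this question quantitative. The constant $L_\infty$ measures magnitude. The constant $L_1$ is the largest total change caused by editing one entry, per unit of the edit. It is thus a Hamming count in which each changed entry is weighted by how far it moves. The constant $L_2$ governs least-squares perturbations. We ask which profiles $p\mapsto L_p$ are possible. Table 1 shows three cases of the answer.

| Method | $L_1$ | $L_2$ | $L_\infty$ | Reference |
|---|---|---|---|---|
| Single linkage | $\lfloor n^2/4\rfloor$ | $\lfloor n^2/4\rfloor^{1/2}$ | $1$ | Lemma 2.2 |
| $\Phi_0$ | $O(n)$ | $O(\sqrt n)$ | $O(\log^5 n)$ | Theorem 3.2 |
| $\Phi_{1/2}$ | $O(\sqrt n)$ | $O(\log^5 n)$ | $O(\sqrt n)$ | Theorem 3.2 |
| $\Phi_1$ | $O(\log^5 n)$ | $O(\sqrt n)$ | $O(n)$ | Theorem 3.2 |

*Table 1: Stability profiles. By Theorem 3.1, every method has $L_1L_\infty=\Omega(n)$, and both $L_1L_2$ and $L_2L_\infty$ are $\Omega(\sqrt n)$.*

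### 1.2 Stable and Approximate Tree Fitting in Earlier Work

The closest classical framework is that of Moulton and Steel [1999], who studied continuous, homogeneous, permutation-equivariant retractions onto tree metrics. Their refined Buneman construction replaces a minimum by an average of order statistics, a device we use throughout. Dey et al. [2017] showed that an optimal $\ell_\infty$ ultrametric fit can be unstable. Kuroda et al. [2026] study exactness on ultrametrics as an axiom for hierarchies without heights.

Approximation algorithms for the nearest ultrametric are known in $\ell_p$ [Ailon and Charikar, 2011], with constant factors in $\ell_1$ and $\ell_0$ [Cohen-Addad et al., 2021, 2022]. Their guarantees compare an output with its own input, so they do not give a Lipschitz bound between two noisy inputs. From this line of work we borrow the fact that well-isolated near-cliques either almost coincide or are almost disjoint. That idea goes back to the clean clusters of Bansal et al. [2004].

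Other stability notions concern different perturbations or different outputs. Li et al. [2025] study random point deletions. Kovalev [2021, 2026] studies Lipschitz retractions between spaces of finite subsets in the Hausdorff metric.

**Takeaway.** None of these results determines which Lipschitz constants one method can attain in different norms.

### 1.3 Contributions

- **A lower bound for every method.** We prove $L_pL_q\ge\frac16(n-2)^{|1/p-1/q|}$ (Theorem 3.1).
- **A matching construction.** A one-parameter family $\Phi_\alpha$ attains the entire frontier (Theorem 3.2). This is the main technical result.
- **Sharp two-norm bounds.** For any two fixed distinct exponents, the best common Lipschitz constant is determined up to a constant factor (Corollary 3.3).
- **The Hamming limit.** For $p<1$, every method has a polynomial blow-up, whose exponent tends to $2$ as $p\to0$ (Theorem 3.4).

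*The proofs are in the appendices.*

## 2 Notation and Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge4$. Let $\mathcal D$ be the convex set of symmetric nonnegative $V\times V$ matrices with zero diagonal. Let $\mathcal U\subset\mathcal D$ be the set of ultrametrics, that is, matrices with $u(i,k)\le\max\{u(i,j),u(j,k)\}$ for all $i,j,k$. Distinct points may be at distance zero.

For dissimilarities, $\|\cdot\|_p$ is taken over unordered pairs. For auxiliary arrays it is taken over all entries. We write $t_+=\max\{t,0\}$. The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$, which in particular does not depend on $n$, $p$ or $\alpha$.

**Definition 2.1.** A *method* is a map $\Phi:\mathcal D\to\mathcal U$ with $\Phi(u)=u$ for all $u\in\mathcal U$. For $0<p\le\infty$, put
$$L_p(\Phi)=\sup_{d\ne d'}\frac{\|\Phi(d)-\Phi(d')\|_p}{\|d-d'\|_p}\in[1,\infty].$$

### 2.1 Three Elementary Facts

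The first fact gives the benchmark. Its lower bound uses a two-cluster instance like that of Mazumder et al. [2026].

**Lemma 2.2 (Single linkage).** *Single linkage has $L_p=\lfloor n^2/4\rfloor^{1/p}$ for $1\le p\le\infty$.*

For $z\in\mathbb R^N$, let $z^\uparrow_k$ and $z^\downarrow_k$ be its $k$-th smallest and $k$-th largest entries. For real numbers $0\le a<b$, define the *window averages*
$$\mathrm{lo}_{a,b}(z)=\frac1{b-a}\int_a^b z^\uparrow_{\lceil t\rceil}\,dt,\qquad \mathrm{hi}_{a,b}(z)=\frac1{b-a}\int_a^b z^\downarrow_{\lceil t\rceil}\,dt.$$
We use $\mathrm{lo}$ only when $b\le N$. We use $\mathrm{hi}$ only for nonnegative vectors, padded with zeros if necessary.

**Lemma 2.3 (Window averages).**

(i) *For $p\ge1$, both averages are $(b-a)^{-1/p}$-Lipschitz with respect to $\|\cdot\|_p$.*

(ii) *Fewer than $b$ entries of $z$ are strictly below $\mathrm{lo}_{a,b}(z)$, and fewer than $b$ are strictly above $\mathrm{hi}_{a,b}(z)$. Moreover, $\mathrm{hi}_{a,b}(z)>0$ if and only if more than $a$ entries are positive.*

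In a normed space, let $\mathrm{mv}(z,c,t)$ be the point reached by moving from $z$ straight towards $c$ through the distance $\min\{t,|z-c|\}$.

**Lemma 2.4 (Moving towards a target).** *For $t,t'\ge0$,*
$$|\mathrm{mv}(z,c,t)-\mathrm{mv}(z',c',t')|\le|z-z'|+2|c-c'|+|t-t'|.$$

## 3 Stability in Several Norms at Once

The obstruction comes from two close points whose distances to all other points differ slightly. A method can reconcile their rows, changing many entries a little. It can also separate the two points, changing one entry a lot. Different norms prefer different repairs.

**Theorem 3.1 (Lower bound).** *Let $\Phi$ be any method.*

(i) *For $1\le p<q\le\infty$,*
$$L_p(\Phi)\,L_q(\Phi)\ge\tfrac16(n-2)^{1/p-1/q}.$$

(ii) *There is an $\alpha\in[0,1]$ such that*
$$L_p(\Phi)\ge\tfrac1{\sqrt6}(n-2)^{|1/p-\alpha|}\qquad\text{for all }1\le p\le\infty.$$

**Remark.** *The proof evaluates $\Phi$ only on metrics, so requiring inputs to satisfy the triangle inequality does not help.*

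Single linkage exceeds this bound by a factor of order $n^{1/p}$ when $\alpha=0$. The proof of Theorem 3.1 involves only two rows, so one might expect nested clusters of many sizes to force a larger bound. The next theorem shows that they do not.

**Theorem 3.2 (Matching construction).** *For every $\alpha\in[0,1]$ there is a method $\Phi_\alpha$ such that, for all $1\le p\le\infty$,*
$$L_p(\Phi_\alpha)\lesssim n^{\beta}\min\{1/\beta,\ \log n\}^5,\qquad\text{where }\beta=|1/p-\alpha|.$$
*The method is deterministic, and it commutes with relabeling the points and with positive scaling. Given $O(\log n)$ fixed weights, it uses polynomially many arithmetic operations and comparisons.*

**Remark.** *The bound does not follow from stability in the tuned norm $1/p=\alpha$. There are about $n^2/2$ coordinates, so passing to another norm by Hölder's inequality would cost $n^{2\beta}$ rather than $n^\beta$.*

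Together, the two theorems determine the frontier.

**Corollary 3.3.**

(i) *For fixed $1\le p<q\le\infty$,*
$$\inf_\Phi\max\{L_p(\Phi),L_q(\Phi)\}=\Theta\big(n^{(1/p-1/q)/2}\big),\qquad \inf_\Phi L_p(\Phi)L_q(\Phi)=\Theta\big(n^{1/p-1/q}\big).$$
*In particular, the best common constant for $\ell_1$ and $\ell_\infty$ is $\Theta(\sqrt n)$.*

(ii) *For every method $\Phi$ there is an $\alpha$ such that $L_p(\Phi_\alpha)\lesssim(\log n)^5L_p(\Phi)$ for all $1\le p\le\infty$.*

Finally, we return to the Hamming setting. For $0<p<1$, the quantity $\|d-d'\|_p^p$ is a metric, and it tends to the Hamming distance as $p\to0$. The Lipschitz constant in this metric is $L_p^p$.

**Theorem 3.4 (Between Hamming distance and $\ell_1$).** *For $0<p<1$,*
$$\lfloor n^2/4\rfloor^{1-p}\ \le\ \inf_\Phi L_p(\Phi)^p\ \le\ L_p(\Phi_1)^p\ \lesssim\ n^{2-2p}(\log n)^{5p}.$$

**Remark.** *The instance in Lemma 2.2 shows that single linkage has $L_p^p\ge\lfloor n^2/4\rfloor$ for every finite $p>0$. Its quadratic exponent is therefore optimal only in the limit $p\to0$.*

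## 4 Construction of the Method $\Phi_\alpha$

We slice a dendrogram into $O(\log n)$ layers according to cluster size. Within one layer, the dendrogram is a disjoint union of paths. A point is described by the path it enters in each layer and by how far down that path it goes.

Steps 1 and 2 estimate this description stably from an arbitrary dissimilarity. The estimates from different layers may be incompatible, and Steps 3 and 4 reconcile them. The parameter $\alpha$ sets the exchange rate between depths in different layers.

Put $\lambda=1.01$ and $b_s=\lambda^s$ for $s\in\mathbb Z$. Let $m$ be the largest integer with $b_{m+1}\le n$. Then $b_m>n/2$ and $1\le m\lesssim\log n$. All rows below include their diagonal entry.

### 4.1 Step 1: Cutting by Cluster Size

For $0\le s\le m$, define
$$\sigma_s(i)=\mathrm{lo}_{b_s,b_{s+1}}\big(d(i,\cdot)\big),\qquad
\tau_s(i)=\min\Big\{\sigma_s(i),\ \mathrm{lo}_{0,b_s}\big((\max\{d(i,k),\sigma_s(k)\})_{k\in V}\big)\Big\}.$$
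The number $\tau_s(i)$ is a smoothed height at which the cluster of $i$ outgrows size $b_s$. For $0\le s<m$ and all $i,j\in V$, put
$$F_s(i,j)=\big(\min\{\tau_{s+1}(i),\tau_{s+1}(j)\}-\max\{d(i,j),\tau_s(i),\tau_s(j)\}\big)_+.$$
The matrix $F_s$ is symmetric. If $F_s(i,j)>0$, then $d(i,j)<\sigma_{s+1}(i)$. Hence, by Lemma 2.3(ii),
$$\text{every row of }F_s\text{ has fewer than }b_{s+2}\text{ positive entries.}\tag{1}$$

### 4.2 Step 2: Groups, Depths and Codes

For $0\le s<m$, the *depth* of $i$ is
$$y_s(i)=\mathrm{hi}_{b_{s-1}^2,\,b_s^2}\Big(\big(\min\{F_s(i,j),F_s(i,k),F_s(j,k)\}\big)_{(j,k)\in V^2}\Big).$$
Call $i$ *active* at scale $s$ if $y_s(i)>0$. Let $S_i=\{j:F_s(i,j)>0\}$. For active points, write $i\sim j$ if $|S_i\cap S_j|>b_{s+2}/2$.

**Lemma 4.1 (Groups).** *The relation $\sim$ is an equivalence relation. Its classes, called groups, have fewer than $1.25\,b_s$ points. If $d'$ is sufficiently close to $d$, then every group of $d$ lies in a group of $d'$, and distinct groups lie in distinct groups.*

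At each scale, give the groups distinct names $g\in\{1,\dots,n\}$, and let $e_g$ be the corresponding unit vector of $\mathbb R^n$. Put $x_{i,s}=b_s^\alpha y_s(i)e_g$ if $i$ belongs to group $g$, and $x_{i,s}=0$ if $i$ is inactive. At the top scale, put $y_m=\tau_m$ and $x_{i,m}=b_m^\alpha y_m(i)\in\mathbb R$. The *code* of $i$ from scale $s$ upwards is
$$X_i^s=(x_{i,s},x_{i,s+1},\dots,x_{i,m}).$$
The norm $|\cdot|$ of such a tuple is the largest $\ell_1$ norm of its blocks.

### 4.3 Step 3: The Address of a Group

In a true dendrogram, all members of a group share the same code at higher scales. We estimate that shared code as follows. Fix $s<m$ and a name $g$. Write $a_j=x_{j,s}(g)$ and $R=\mathrm{hi}_{b_{s-1},b_s}$, and set
$$A=R(a),\qquad w_j=R\Big(\big((\min\{a_j,a_k,A\}-|X_j^{s+1}-X_k^{s+1}|)_+\big)_{k\in V}\Big),\qquad W=\frac1{b_s}\sum_jw_j.$$
The *strength* and the *address* of $g$ are
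$$\gamma_g=(2W-A)_+,\qquad c_g=\frac{\sum_jw_jX_j^{s+1}}{\sum_jw_j}.$$
The address is defined, and used, only when $\gamma_g>0$. An unused name has strength zero.

### 4.4 Step 4: Reconciling the Layers

Let
$$\theta_s=\min\{s+1,\ m-s\}^{-2}\quad(0\le s<m),\qquad\text{so that }\sum_s\theta_s<4.$$
Each point starts in the state $Z_i^0=X_i^0$. For $s=0,\dots,m-1$ in turn, write $Z_i^s=(z_i,T_i)$, where $z_i\in\mathbb R^n$ is the first block. Using the strengths and addresses of scale $s$, put
$$v_i(g)=\Big(z_i(g)-\sum_{f\ne g}|z_i(f)|\Big)_+,\qquad \kappa_g=\mathrm{hi}_{2b_s,3b_s}\big((v_i(g))_{i\in V}\big),$$
$$r_i(g)=\min\{\gamma_g,\ (v_i(g)-\kappa_g)_+\}.$$
The formula for $v_i$ is the usual barycenter formula on a star-shaped tree. By that formula and Lemma 2.3(ii),
$$\text{each of }v_i,r_i\text{ has at most one nonzero entry, and }\#\{i:r_i(g)>0\}<3b_s.\tag{2}$$

If $r_i=0$, set $Z_i^{s+1}=T_i$ and $o_{i,s}=0$. If $r_i(g)>0$, set
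$$Z_i^{s+1}=\mathrm{mv}\big(T_i,c_g,\theta_sr_i(g)\big),\qquad o_{i,s}=\big(r_i(g)-\theta_s^{-1}|Z_i^{s+1}-T_i|\big)e_g.$$
Thus a point spends its depth on moving towards the address of its group, and $o_{i,s}$ records what is left. In particular, $0\le o_{i,s}\le r_i$, and
$$o_{i,s}(g)>0\ \Longrightarrow\ Z_i^{s+1}=c_g.\tag{3}$$

Finally, put
$$h_i=b_m^{-\alpha}Z_i^m,\qquad O_s(i,j)=b_s^{-\alpha}\sum_g\min\{o_{i,s}(g),o_{j,s}(g)\},$$
and define
$$\Phi_\alpha(d)(i,j)=\Big(\max\{h_i,h_j\}-\sum_{s=0}^{m-1}O_s(i,j)\Big)_+\qquad(i\ne j).\tag{4}$$
Renaming the groups only permutes coordinates within blocks, so it does not affect the output.

**Lemma 4.2 (Validity).** *$\Phi_\alpha(d)$ is an ultrametric for every $d\in\mathcal D$.*

**Lemma 4.3 (Exactness).** *$\Phi_\alpha(u)=u$ for every $u\in\mathcal U$.*

**Remark.** *Losing a constant factor at each scale would cost a power of $n$. Two choices prevent this. The addresses are computed from the original codes rather than the current states, and the current states influence the lengths of the moves only through the summable factors $\theta_s$. These factors are of constant size at both ends of the range of scales, which removes the logarithms away from the tuned norm.*

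## 5 Conclusion

The quadratic spread of a single edit under single linkage can be reduced, but only by trading stability in one norm against stability in another. Up to logarithmic factors, the optimal profiles on $1\le p\le\infty$ are exactly $L_p=n^{|1/p-\alpha|}$. For two fixed norms, the best common constant is determined up to a constant factor.

We have not tried to optimize the factor $\log^5n$ at the tuned exponent. For $p<1$ we have determined the optimum for each exponent, but not its trade-off against the other norms. The absolute constants are large, so the construction settles the asymptotic question and is not yet a practical algorithm.

## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 2.2

Fix an ordering of the pairs, and consider the closed cone of inputs that are weakly increasing in that order. On this cone Kruskal's algorithm can perform one fixed sequence of merges. Each output entry then copies one fixed input entry. The pair that merges clusters $X$ and $Y$ is copied $|X||Y|\le\lfloor n^2/4\rfloor$ times. This gives the upper bound on each cone. Every segment in $\mathcal D$ splits into finitely many pieces that lie in such cones, so the bound holds globally.

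For the lower bound, split $V$ into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Use distance $1$ within the parts and distance $2$ across them. Lowering one cross entry to $3/2$ lowers all $\lfloor n^2/4\rfloor$ cross entries of the output to $3/2$. ∎

### A.2 Proof of Lemma 2.3

Sorting two vectors does not increase their $\ell_p$ distance. Part (i) then follows from Hölder's inequality on $(a,b]$.

For part (ii), note that $\mathrm{lo}_{a,b}(z)\le z^\uparrow_{\lceil b\rceil}$, that $\mathrm{hi}_{a,b}(z)\ge z^\downarrow_{\lceil b\rceil}$, and that $\lceil b\rceil-1<b$. Also, $\mathrm{hi}_{a,b}(z)>0$ exactly when $z^\downarrow_{\lfloor a\rfloor+1}>0$. ∎

### A.3 Proof of Lemma 2.4

We have $\mathrm{mv}(z,c,t)=c+P_t(z-c)$, where $P_t(x)=(1-t/|x|)_+x$ and $P_t(0)=0$. The map $P_t(x)$ is $1$-Lipschitz in $t$. It suffices to show that it is also $1$-Lipschitz in $x$.

Assume $|x|\ge|x'|$. If $|x'|\le t$, then
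$$|P_t(x)-P_t(x')|=(|x|-t)_+\le|x-x'|.$$
Otherwise,
$$P_t(x)-P_t(x')=\Big(1-\frac t{|x|}\Big)(x-x')+\frac t{|x|}\big(|x|-|x'|\big)\frac{x'}{|x'|},$$
and the right side has norm at most $|x-x'|$. ∎

### A.4 Proof of Lemma 4.1

Put $B=b_{s+2}$ and let $i$ be active. By Lemma 2.3(ii), $F_s$ has more than $b_{s-1}^2>0.94B^2$ positive entries in $S_i\times S_i$. Together with (1), this gives three facts:

- $0.97B<b_{s-1}<|S_i|<B$;
- fewer than $0.06B^2$ entries in $S_i\times S_i$ are zero;
- fewer than $0.06B^2$ entries in $S_i\times(V\setminus S_i)$ are positive.

Let $j$ also be active, and put $\xi=|S_i\cap S_j|/B$. Every entry in $(S_i\cap S_j)\times(S_j\setminus S_i)$ is either a zero entry in $S_j\times S_j$ or a positive entry in $S_i\times(V\setminus S_i)$. Hence $\xi(0.97-\xi)<0.12$, which forces
$$\xi<0.15\quad\text{or}\quad\xi>0.82.\tag{5}$$

Reflexivity and symmetry of $\sim$ are clear. If $i\sim j\sim k$, then $|S_i\cap S_k|>(0.82+0.82-1)B>B/2$, so $\sim$ is transitive.

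Let $G$ be the group of $i$. The number of positive entries in $G\times S_i$ exceeds $0.82B|G|$ by (5), and is less than $B^2$ by (1) and symmetry. Thus $|G|<B/0.82<1.25\,b_s$.

Finally, $F_s$ and $y_s$ are continuous in $d$. For $d'$ near $d$, every active point $i$ stays active and $S_i$ can only grow. By (1), it grows by fewer than $0.03B$ points. Each overlap $\xi$ therefore does not decrease, and increases by less than $0.06$. By (5), the relation is unchanged on the points that are active for $d$. ∎

### A.5 Proof of Lemma 4.2

For all $i,j$, including $i=j$, put
$$\Psi_s(i,j)=\max\{h_i,h_j\}-\sum_{t=s}^{m-1}O_t(i,j).$$
We prove by downward induction on $s$ that $\Psi_s(i,k)\le\max\{\Psi_s(i,j),\Psi_s(j,k)\}$. This is clear for $s=m$.

If $O_s(i,j)=O_s(j,k)=0$, the inequality follows from the one for $\Psi_{s+1}$. Otherwise we may assume by symmetry that $O_s(i,j)>0$ and $O_s(i,j)\ge O_s(j,k)$.

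By (3), $Z_i^{s+1}=Z_j^{s+1}$. Points in the same state are treated identically at all later scales, so $\Psi_{s+1}(i,k)=\Psi_{s+1}(j,k)$. Each vector $o_{\cdot,s}$ has at most one nonzero entry, so
$$O_s(i,k)\ge\min\{O_s(i,j),O_s(j,k)\}=O_s(j,k).$$
Hence $\Psi_s(i,k)\le\Psi_s(j,k)$, which completes the induction. Taking positive parts and setting the diagonal to zero preserves the inequality. ∎

### A.6 Proof of Lemma 4.3

Let $d=u$ be an ultrametric.

*The cuts.* We first show that
$$\tau_s(i)=\min_k\max\{u(i,k),\sigma_s(k)\}.\tag{6}$$
Let $k$ attain the minimum. Let $\varrho\le\sigma_s(k)$ be the $(\lfloor b_s\rfloor+1)$-th smallest entry of row $k$, and take any $k'$ with $u(k,k')\le\varrho$. Closed balls of radius at least $\varrho$ about $k$ and $k'$ coincide, so $\sigma_s(k')\le\sigma_s(k)$. Also $u(i,k')\le\max\{u(i,k),\varrho\}$. Thus $k'$ attains the minimum as well.

There are more than $b_s$ such points $k'$, so the window average in the definition of $\tau_s(i)$ equals the minimum. The choice $k=i$ shows that this minimum is at most $\sigma_s(i)$. This proves (6).

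Let $N_s(i)$ and $N_s[i]$ be the open and closed balls of radius $\tau_s(i)$ about $i$. Equation (6), its proof and Lemma 2.3(ii) give:

- **(a)** $\tau_s(i)\le\tau_{s+1}(i)$.
- **(b)** $\tau_s(j)\le\max\{u(i,j),\tau_s(i)\}$ for all $i,j$. Applying this in both directions, $j\in N_s(i)$ implies $\tau_s(j)=\tau_s(i)$ and $N_s(j)=N_s(i)$.
- **(c)** $|N_s[i]|>b_s$ and $|N_s(i)|<b_{s+1}$.

Put $u_s(i,j)=\max\{u(i,j),\tau_s(i),\tau_s(j)\}$. Since $|N_0(i)|<2$, we have $u_0=u$ off the diagonal. Since $b_m>n/2$, the balls $N_m[i]$ and $N_m[j]$ meet, and so $u_m(i,j)=\max\{\tau_m(i),\tau_m(j)\}$.

*The layers.* Fix $s<m$ and put $\eta=\tau_{s+1}-\tau_s\ge0$. We claim that
$$F_s(i,j)=u_{s+1}(i,j)-u_s(i,j)=\begin{cases}\min\{\eta(i),\eta(j)\},&j\in N_{s+1}(i),\\0,&\text{otherwise.}\end{cases}\tag{7}$$
If $j\notin N_{s+1}(i)$, then (a) and (b) show that $u(i,j)$ is at least all four cut heights involved. All three expressions then vanish.

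If $j\in N_{s+1}(i)$, the first two expressions both equal $\tau_{s+1}(i)-u_s(i,j)$. This is zero when $\eta(i)$ or $\eta(j)$ is zero. When both are positive, $N_s[i]$ and $N_s[j]$ lie in $N_{s+1}(i)$. They meet by (c), because $b_{s+2}<2b_s$. Hence $u_s(i,j)=\max\{\tau_s(i),\tau_s(j)\}$, which proves (7).

*The groups.* Suppose $\eta(i)>0$, and choose $k\in N_{s+1}(i)$ with $\eta(k)$ maximal. The ball $N_s[k]$ lies in $N_{s+1}(i)$. By (b), all its points have this maximal value of $\eta$. Call this ball the *core*. It has more than $b_s$ points.

By (7), the array defining $y_s(i)$ has all entries at most $\eta(i)$. Equality holds on the more than $b_s^2$ ordered pairs from the core. Therefore $y_s(i)=\eta(i)$. The same identity holds when $\eta(i)=0$, because row $i$ of $F_s$ then vanishes.

It follows from (b) and (7) that the groups are the nonempty sets $\{j\in N_{s+1}(i):\eta(j)>0\}$. Consequently,
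$$F_s(i,j)=b_s^{-\alpha}\sum_g\min\{x_{i,s}(g),x_{j,s}(g)\}.\tag{8}$$

*The addresses and moves.* Let $j,k$ belong to the same group $g$ at scale $s$. By (a) and (b), we have $\tau_t(j)=\tau_t(k)$ and $N_t(j)=N_t(k)$ for all $t>s$. Thus $X_j^{s+1}=X_k^{s+1}$.

Because the core has more than $b_s$ points, Step 3 gives $A=\max_ja_j$, $w_j=a_j$ and $W\ge A$. Hence $\gamma_g\ge A$, and $c_g$ is the common value of $X_j^{s+1}$ on the group.

Suppose inductively that $Z_i^s=X_i^s$ for all $i$. Then $v_i=x_{i,s}$. Every $\kappa_g$ is zero, since groups have fewer than $2b_s$ points. So $r_i=x_{i,s}$, and every active point is already at its address. It follows that $Z_i^{s+1}=X_i^{s+1}$ and $o_{i,s}=x_{i,s}$.

Therefore $h_i=\tau_m(i)$, and $O_s=F_s$ by (8). By (7), formula (4) telescopes to $u_0(i,j)=u(i,j)$. ∎

## Appendix B. Proofs of the Main Theorems and Corollary

### B.1 Proof of Theorem 3.1

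*(i)* We may assume that $L_p$ and $L_q$ are finite. Choose
$$0<\delta<\frac1{2L_q(n-2)^{1/q}}\le\frac12.$$
Define three inputs.

- The ultrametric $u^{\mathrm{out}}$ has distance $2+\delta$ from point $1$ to every other point. All other distances are $2$.
- The ultrametric $u^{\mathrm{pair}}$ has distance $1$ between points $1$ and $2$. All other distances are $2$.
- The metric $d$ is obtained from $u^{\mathrm{out}}$ by lowering the entry $\{1,2\}$ to $1$.

Then
$$\|d-u^{\mathrm{out}}\|_p=1+\delta,\qquad\|d-u^{\mathrm{pair}}\|_q=\delta(n-2)^{1/q}.$$
Let $\hat u=\Phi(d)$. Since $\Phi$ fixes $u^{\mathrm{pair}}$,
$$\|\hat u-u^{\mathrm{pair}}\|_\infty\le\|\hat u-u^{\mathrm{pair}}\|_q<\tfrac12.$$
For every $k\ge3$ this gives $\hat u(1,2)<3/2<\hat u(2,k)$. The ultrametric inequality then forces $\hat u(1,k)=\hat u(2,k)$.

The corresponding entries of $u^{\mathrm{out}}$ differ by $\delta$, so at least one of them has moved by $\delta/2$ or more. Since $\Phi$ also fixes $u^{\mathrm{out}}$,
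$$\tfrac\delta2(n-2)^{1/p}\le\|\hat u-u^{\mathrm{out}}\|_p\le L_p(1+\delta)\le\tfrac32L_p.$$
Letting $\delta$ increase to its upper limit proves (i).

*(ii)* For $1\le p\le\infty$, consider the compact interval
$$I_p=\big\{\alpha\in[0,1]:|1/p-\alpha|\le\log_{n-2}(\sqrt6\,L_p)\big\}.$$
It contains $1/p$. By (i), the radii defining $I_p$ and $I_q$ sum to at least $|1/p-1/q|$, so the two intervals meet. Pairwise intersecting compact intervals have a common point, and any such point is a suitable $\alpha$. ∎

### B.2 Proof of Theorem 3.2

By Lemmas 4.2 and 4.3, $\Phi_\alpha$ is a method. Equivariance, homogeneity and the polynomial operation count are immediate from the formulas. We prove the Lipschitz bound for finite $p$. The case $p=\infty$ follows by letting $p\to\infty$, since all implied constants are absolute.

It suffices to prove $\|\Phi_\alpha(d')-\Phi_\alpha(d)\|_p\le L\|d'-d\|_p$ for each fixed $d$ and all $d'$ sufficiently close to it. Indeed, this local statement implies continuity. On any segment there is then a last point at which the inequality holds relative to the starting point. The local statement at that point shows that it is the far endpoint.

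So fix $d$, let $d'$ be close to it, and put $D=\|d'-d\|_p$. Primes denote quantities computed from $d'$, and $\Delta$ denotes the difference between the two computations.

**Cuts and depths.** Applying Lemma 2.3(i) to each row gives $\|\Delta\sigma_s\|_p\lesssim b_s^{-1/p}D$.

The entry $\max\{d(i,k),\sigma_s(k)\}$ changes by at most $|\Delta d(i,k)|+|\Delta\sigma_s(k)|$. The second term is needed only if $d(i,k)<\sigma_s(k)$ or $d'(i,k)<\sigma'_s(k)$. For each $k$, this holds for fewer than $2b_{s+1}$ indices $i$. The whole matrix of these entries therefore changes by $\lesssim D$ in $\ell_p$. A second use of Lemma 2.3(i) gives
$$\|\Delta\tau_s\|_p\lesssim b_s^{-1/p}D.$$
By (1), each row of $\Delta F_s$ has fewer than $2b_{s+2}$ nonzero entries. Hence $\|\Delta F_s\|_p\lesssim D$.

The minimum attached to a triple $(i,j,k)$ in Step 2 can change only if its three entries are all positive for $d$ or all positive for $d'$. By (1), each entry of $F_s$ occurs in $\lesssim b_s$ such triples. The array of triples thus changes by $\lesssim b_s^{1/p}D$ in $\ell_p$. The window defining $y_s$ has length $\gtrsim b_s^2$, so
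$$\|\Delta y_s\|_p\lesssim b_s^{-1/p}D\qquad(0\le s\le m).$$
Here the case $s=m$ is the bound for $\tau_m$.

By Lemma 4.1, we may name the groups so that each group of $d$ has the same name as the group of $d'$ that contains it. Then $\|\Delta x_{i,s}\|_1=b_s^\alpha|\Delta y_s(i)|$. Put $\mu=1/p-\alpha$ and $\varepsilon_s(i)=|\Delta X_i^s|$. We obtain
$$\|\varepsilon_s\|_p\lesssim D\sum_{l=s}^m b_l^{-\mu}.\tag{9}$$

**Addresses.** Fix $s<m$. Let $J_g$ be the group of $d'$ named $g$, or the empty set if there is none. Put
$$E_g=\frac1{b_s}\sum_{j\in J_g}\varepsilon_s(j).$$
The sets $J_g$ are disjoint and have fewer than $1.25\,b_s$ points. By Hölder's inequality,
$$\Big(\sum_gb_sE_g^p\Big)^{1/p}\lesssim\|\varepsilon_s\|_p.\tag{10}$$

In both computations, every vector to which $R$ is applied vanishes outside $J_g$, and so does $w$. Lemma 2.3(i) with exponent $1$ gives $|\Delta A|\lesssim E_g$. It then gives $|\Delta w_j|\lesssim\varepsilon_s(j)+E_g$ for $j\in J_g$. Therefore
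$$\sum_j|\Delta w_j|\lesssim b_sE_g,\qquad|\Delta\gamma_g|\lesssim E_g.\tag{11}$$

Now suppose that $\gamma_g>0$. Since $0\le w_j\le A$, we have $W>A/2>0$. By (9) and the estimates just proved, we may take $d'$ so close to $d$ that $\gamma_g'>0$, that $A'\le2A$, and that $w_j>0$ implies $w_j'>0$. Abbreviate $X_j=X_j^{s+1}$.

If $w_j'>0$, then more than $b_{s-1}>|J_g|/2$ indices $k\in J_g$ satisfy $|X_j'-X_k'|<A'$. Any two points of positive weight $w'$ share such an index, so their codes are within $2A'$ of each other. Hence $|X_j'-c_g'|\le2A'\le4A$ whenever $w_j'>0$. This covers every $j$ with $w_j\ne w_j'$.

Since $\sum_jw_j'(X_j'-c_g')=0$, we have the identity
$$b_sW(c_g-c_g')=\sum_jw_j(X_j-X_j')+\sum_j(w_j-w_j')(X_j'-c_g').$$
By (11), the right side has norm $\lesssim Ab_sE_g$. As $W>A/2$, we conclude that
$$|\Delta c_g|\lesssim E_g\qquad\text{whenever }\gamma_g>0.\tag{12}$$

**Moves.** Put $\zeta_s(i)=|\Delta Z_i^s|$. At scale $s$, put $\rho(i)=\|\Delta r_i\|_1$.

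We have $|\Delta v_i(g)|\le\zeta_s(i)$. By (2), this difference is nonzero for at most two names $g$. Lemma 2.3(i) therefore gives
$$\sum_gb_s|\Delta\kappa_g|^p\le2\|\zeta_s\|_p^p.$$
Also,
$$|\Delta r_i(g)|\le\zeta_s(i)+|\Delta\kappa_g|+|\Delta\gamma_g|.$$
By (2), the left side is nonzero for at most two names per point, and for fewer than $6b_s$ points per name. Combining this with (10) and (11) yields
$$\|\rho\|_p\lesssim\|\zeta_s\|_p+\|\varepsilon_s\|_p.\tag{13}$$

For each point $i$ there are two cases.

- Suppose $r_i(g)$ and $r_i'(g)$ are both positive for some $g$. Then $\gamma_g>0$. Lemma 2.4 and the definition of $o_{i,s}$ give
$$\zeta_{s+1}(i)\le\zeta_s(i)+\theta_s\rho(i)+2|\Delta c_g|,\qquad\|\Delta o_{i,s}\|_1\le\rho(i)+\theta_s^{-1}\big(\zeta_s(i)+\zeta_{s+1}(i)\big).$$
- Otherwise $r_i$ and $r_i'$ have disjoint supports, so $\rho(i)=\|r_i\|_1+\|r_i'\|_1$. The two moves have total length at most $\theta_s\rho(i)$. Hence
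$$\zeta_{s+1}(i)\le\zeta_s(i)+\theta_s\rho(i),\qquad\|\Delta o_{i,s}\|_1\le\rho(i).$$

Each name occurs in the first case for fewer than $3b_s$ points. By (10), (12) and (13), there is an absolute constant $C$ such that
$$\|\zeta_{s+1}\|_p\le(1+C\theta_s)\|\zeta_s\|_p+C\|\varepsilon_s\|_p.$$
We have $\zeta_0=\varepsilon_0$ and $\prod_s(1+C\theta_s)\le e^{4C}$. With $K_s=\sum_{t\le s}\|\varepsilon_t\|_p$, it follows that
$$\|\zeta_s\|_p+\|\zeta_{s+1}\|_p\lesssim K_s,\qquad\Big(\sum_i\|\Delta o_{i,s}\|_1^p\Big)^{1/p}\lesssim\theta_s^{-1}K_s.\tag{14}$$

**Summing over scales.** We have
$$|\Delta O_s(i,j)|\le b_s^{-\alpha}\big(\|\Delta o_{i,s}\|_1+\|\Delta o_{j,s}\|_1\big).$$
By (2), each row of $\Delta O_s$ has fewer than $6b_s$ nonzero entries. So (14) gives
$$\|\Delta O_s\|_p\lesssim b_s^\mu\theta_s^{-1}K_s.$$
The matrix $\max\{h_i,h_j\}$ changes in $\ell_p$ by
$$\lesssim n^{1/p}b_m^{-\alpha}\|\zeta_m\|_p\lesssim b_{m-1}^\mu K_{m-1},$$
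which is of the same order as the bound for $s=m-1$. Substituting (9) and using (4), we obtain
$$\frac{\|\Delta\Phi_\alpha\|_p}{D}\lesssim\sum_{s=0}^{m-1}\sum_{l=0}^m\theta_s^{-1}\big(\min\{s,l\}+1\big)\lambda^{\mu(s-l)}.\tag{15}$$

Let $\beta=|\mu|\le1$ and $H=\min\{1/\beta,\log n\}$. For $j=0,1,2,3$,
$$\sum_{k=0}^m(k+1)^j\lambda^{-\beta k}\lesssim H^{j+1}.$$
If $\mu\ge0$, use $\theta_s^{-1}\le(m-s)^2$ and $\min\{s,l\}\le l$. The sum in (15) is then at most
$$\lambda^{\beta m}\Big(\sum_s(m-s)^2\lambda^{-\beta(m-s)}\Big)\Big(\sum_l(l+1)\lambda^{-\beta l}\Big)\lesssim n^\beta H^3\cdot H^2.$$
If $\mu<0$, use $\theta_s^{-1}\le(s+1)^2$ and $\min\{s,l\}\le s$. The sum is then at most
$$\lambda^{\beta m}\Big(\sum_s(s+1)^3\lambda^{-\beta s}\Big)\Big(\sum_l\lambda^{-\beta(m-l)}\Big)\lesssim n^\beta H^4\cdot H.$$
In both cases $L_p(\Phi_\alpha)\lesssim n^\beta H^5$. ∎

### B.3 Proof of Corollary 3.3

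The lower bounds in (i) follow from Theorem 3.1(i). For the upper bounds, apply Theorem 3.2 with $\alpha=(1/p+1/q)/2$. In both norms, $\beta$ then equals the fixed positive number $(1/p-1/q)/2$.

For (ii), take $\alpha$ from Theorem 3.1(ii), apply Theorem 3.2, and use $n\le2(n-2)$. ∎

### B.4 Proof of Theorem 3.4

For the upper bound, Hölder's inequality and Theorem 3.2 give
$$\|\Phi_1(d)-\Phi_1(d')\|_p\le\binom n2^{1/p-1}\|\Phi_1(d)-\Phi_1(d')\|_1\lesssim n^{2/p-2}(\log n)^5\|d-d'\|_1.$$
Since $\|\cdot\|_1\le\|\cdot\|_p$ for $p<1$, raising to the power $p$ proves the bound.

For the lower bound, assume $L_p=L_p(\Phi)<\infty$ and put $M=\lfloor n^2/4\rfloor$. Let $d_0$ be the two-part ultrametric of Appendix A.1, and choose $0<\delta<1/(2L_pM^{1/p})$. Form $d_1,\dots,d_M$ by raising the $M$ cross entries from $2$ to $2+\delta$, one at a time.

For every $t$,
$$\|\Phi(d_t)-d_0\|_\infty\le L_pM^{1/p}\delta<\tfrac12.$$
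Thus, in $\Phi(d_t)$, every distance within a part is smaller than every cross distance. By the ultrametric inequality, all $M$ cross distances have a common value $\phi_t$.

Both $d_0$ and $d_M$ are ultrametrics, so $\phi_M-\phi_0=\delta$. Some step therefore satisfies $|\phi_t-\phi_{t-1}|\ge\delta/M$. At that step one input entry changes by $\delta$, while $M$ output entries each change by at least $\delta/M$. Hence $L_p^p\ge M^{1-p}$. ∎
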